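# Submodular Cost Submodular Covering with Precedence Constraints and Few Costly Prerequisites

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a monotone submodular function subject to precedence constraints and a covering constraint given by an integer-valued monotone submodular function $\mu$ on a set $N$. Suppose that $n$ elements have positive cost, and that each element has at most $r$ maximal predecessors among them. For all fixed $r$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm with approximation ratio $O(n^{\sqrt r/(\sqrt r+1)+\varepsilon}(1+\ln\mu(N)))$. When $r$ is a perfect square, we prove that this exponent is optimal under a hypothesis on planted random hypergraphs that we formulate here. For $r=2$, we lower the exponent to $4/7$.

## 1 Introduction

A real function $f$ on the subsets of a finite set is *submodular* when $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Such a function can be minimized in polynomial time from its values [15]. Covering constraints make minimization much harder [11]. Even for a monotone function on $n$ elements and a lower bound on cardinality, polynomially many queries cannot achieve the ratio $o(\sqrt{n/\ln n})$ [16].

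Wolsey [19] analyzed the constraint $\mu(X)=\mu(N)$, where $\mu$ is monotone and submodular, for linear costs. Iyer and Bilmes [12] obtained the ratio $\sqrt{|N|}$, up to logarithmic factors, for submodular costs. McCormick, Peis, Verschae, and Wierz [14] added precedence constraints to linear covering problems with binary variables, and achieved a ratio equal to the width of the partial order. Kamiyama [13] extended this bound to submodular costs and submodular covering constraints. For related linear-cost problems, with ratios measured by the number of sets, see [8, 17].

With precedence constraints, the elements that carry the cost can be far fewer than those that do the covering. For example, we may pay for vertices of an $r$-uniform hypergraph on $n$ vertices, and require the induced hyperedges to satisfy the covering constraint. Both $|N|$ and the width can then be $\Theta(n^r)$. For $r\ge2$, the bounds of [12, 13] are therefore no better than the trivial ratio $n$. With unit costs, the case $r=2$ already contains Min-Rep and the minimum rainbow subgraph problem, for which ratios of about $n^{1/3}$ are known [5, 18]. It also contains the smallest $m$-edge subgraph problem [6].

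In this paper, we consider the problem of [13] with $n$ costly elements, at most $r$ costly prerequisites per element, and integer-valued $\mu$. Omitting a factor $1+\ln\mu(N)$ in the upper bounds, we prove the following for fixed $r$ and $\varepsilon$.

- There is a randomized $O(n^{\sqrt r/(\sqrt r+1)+\varepsilon})$-approximation algorithm (Theorem 8). We know of no earlier ratio $n^{1-\Omega(1)}$ for $r\ge2$ and general $\mu$.
- For $r=2$, there is a randomized $O(n^{4/7}\log n)$-approximation algorithm (Theorem 9).
- For $r=4,9,16,\ldots$, the exponents $2/3,3/4,4/5,\ldots$ of Theorem 8 are optimal under Hypothesis 10 (Theorem 11).

The usual way to handle a submodular cost is the ellipsoidal approximation of [10]. It converts a ratio $\gamma$ for linear costs into a ratio of about $\sqrt{n\gamma}$. For $r=2$, the value $\gamma=n^{1/3}$ would give $n^{2/3}$. Under the Dense versus Random hypothesis, $\gamma$ cannot be $n^{3-2\sqrt2-\varepsilon}$ [6]. That conversion then cannot give an exponent below $2-\sqrt2\approx0.586$, whereas Theorem 9 gives $4/7\approx0.571$.

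Hypothesis 10 is a search variant of the Dense versus Random conjecture [2, 7], and we do not know that it follows from that conjecture. The best unconditional lower bound that we know is the one of [16]. The optimal exponent remains open when $r$ is not a square.

The proof has three ingredients. One random sample reduces the covering constraint to weights on tuples of costly elements, with a bounded total. Submodular minimization buys most of the optimal elements inside any set in which they are dense. Finally, a hierarchy of extremal subhypergraphs provides enough such sets. The idea of generating candidate sets by repeatedly taking neighborhoods comes from the log-density method [2, 6, 7].

## 2 Preliminaries

Let $(N,\preceq)$ be a finite partially ordered set, and let $\mathcal L$ be the family of its downward closed subsets. Let $\rho\colon2^N\to\mathbb R_+$ and $\mu\colon2^N\to\mathbb Z_+$ be monotone submodular functions that vanish on $\emptyset$ and are given by value oracles. Our problem is

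$$\text{minimize }\rho(X)\quad\text{subject to}\quad\mu(X)=\mu(N),\quad X\in\mathcal L.\tag{1}$$

Its optimal value is denoted by $\mathrm{OPT}$.

Let $U:=\{v\in N\mid\rho(\{v\})>0\}$ be the set of *costly* elements, and put $n:=|U|$. Submodularity and monotonicity give $\rho(X)=\rho(X\cap U)$. The *prerequisites* of $e\in N$ are the maximal elements of $\{v\in U\mid v\preceq e\}$. Throughout, **every element has at most $r$ prerequisites**, where $r$ is a constant.

For $X\subseteq U$, let ${\downarrow}X$ be its downward closure in $N$, and put $c(X):=\rho({\downarrow}X)$. The function $c$ is monotone and submodular, because ${\downarrow}(X\cup Y)={\downarrow}X\cup{\downarrow}Y$ and ${\downarrow}(X\cap Y)\subseteq{\downarrow}X\cap{\downarrow}Y$. Let $\mathrm{cl}(X)$ be the set of elements whose prerequisites all belong to ${\downarrow}X$. Then $\mathrm{cl}(X)\in\mathcal L$ and $\rho(\mathrm{cl}(X))=c(X)$.

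We write $[p]:=\{1,\ldots,p\}$, $y(X):=\sum_{v\in X}y(v)$, and $\nu(X\mid Z):=\nu(X\cup Z)-\nu(Z)$. The characteristic vector of $X$ is $\chi_X$.

The first lemma uses submodular minimization in the manner of [16].

**Lemma 1.** *Let $V\subseteq U$, $y\in\mathbb R_+^V$, and $M,\tau>0$. In polynomial time, we can find $X\subseteq V$ such that $c(X)\le My(V)/\tau$, and $y(K\setminus X)\le\tau$ for every $K\subseteq V$ with $c(K)\le M$.*

*Proof.* Let $X$ minimize the submodular function $(\tau/M)c-y$. Comparison with $\emptyset$ gives the first inequality. Comparison with $X\cup K$ gives $y(K\setminus X)\le(\tau/M)(c(X\cup K)-c(X))\le\tau$. □

We denote this set by $\mathsf{Buy}(y,\tau)$.

The next lemma is a multidimensional form of the exchangeability argument used in random sampling algorithms, as in [9]. Let $\Omega_1,\ldots,\Omega_p$ be non-empty finite sets, and attach a set $G(y)\subseteq N$ to each $y\in\prod_i\Omega_i$. Let $R_i$ consist of $s_i$ uniform draws from $\Omega_i$, all draws being independent. For $I\subseteq[p]$ and $x\in\prod_{i\in I}\Omega_i$, define

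$$G_I(x):=\bigcup\{G(y)\mid y_i=x_i\ (i\in I),\ y_i\in R_i\ (i\notin I)\}.$$

Given a monotone submodular function $\nu$ on $N$ with $\nu(\emptyset)=0$, define

$$z_I(x):=\nu\Big(G_I(x)\Bigm|\bigcup_{I'\subsetneq I}G_{I'}(x_{I'})\Big),\tag{2}$$

where $x_{I'}$ is the restriction of $x$ to $I'$.

**Lemma 2.** *The average of $z_I(x)$ over all $x$ has expectation at most $\nu(N)/\prod_{i\in I}s_i$.*

*Proof.* Fix $R_i$ for $i\notin I$. For $i\in I$, let $\omega_i(1),\ldots,\omega_i(s_i)$ be the draws, and let $\omega_i(0)$ be an additional independent draw. For an index vector $a$, put $\omega(a):=(\omega_i(a_i))_{i\in I}$ and $C_a:=G_I(\omega(a))$. With $a,a'$ ranging over $\prod_{i\in I}[s_i]$, submodularity gives

$$\sum_a\nu\Big(C_a\Bigm|\bigcup_{a'\ne a}C_{a'}\Big)\le\nu(N).$$

Each summand is distributed as $\nu(C_0\mid\bigcup_{a'\neq0}C_{a'})$, where now $a'\in\prod_{i\in I}\{0,\ldots,s_i-1\}$. Enlarging this range to $\prod_{i\in I}\{0,\ldots,s_i\}$ can only decrease the value, and turns it into $z_I(\omega(0))$. □

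Put $q:=\lceil r\log_2n\rceil+1$ and $\Lambda:=4rq^{r+1}$. Let $\emptyset\ne I\subseteq[r]$ and $F\subseteq U^I$. We write $\pi_i(F)$ for the set of $i$th entries of tuples in $F$. The *$i$-degree* of $v$ is the number of tuples $x\in F$ with $x_i=v$. A non-empty set $F$ is *regular* if, for each $i\in I$, its positive $i$-degrees differ by a factor of at most $\Lambda$. The following decomposition is standard; compare [1].

**Lemma 3.** *Every $F\subseteq U^I$ can be partitioned into at most $\Lambda$ regular sets in polynomial time.*

*Proof.* There are powers of two $d_i$ such that at least $|F|/q^r$ tuples have, for every $i$, an $i$th entry of $i$-degree in $[d_i,2d_i)$. Keep only these tuples. They use at most $|F|/d_i$ values in coordinate $i$.

While some value has a positive current $i$-degree below $d_i/(2rq^r)$, delete the tuples with this $i$th entry. At most $|F|/(2q^r)$ tuples are deleted, so a regular set of size at least $|F|/(2q^r)$ remains. Remove it from $F$ and repeat. Since $|F|\le n^r$, there are at most $2q^{r+1}\le\Lambda$ rounds. □

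## 3 Algorithm

If $\mathrm{cl}(\emptyset)$ is feasible, we output it. Otherwise, one of the numbers $2^ic(\{v\})$, with $v\in U$ and $0\le i\le\lceil\log_2n\rceil$, lies between $\mathrm{OPT}$ and $2\,\mathrm{OPT}$. We run the algorithm with each such number $M$ and keep the cheapest output. Define

$$V:=\{v\in U\mid c(\{v\})\le M\}.$$

The algorithm starts by buying a set $P_0\subseteq V$. Let $N'$ consist of the elements whose prerequisites all lie in $V$ but do not all lie in $P_0$. For $e\in N'$, list its prerequisites outside $P_0$ as a tuple $x(e)\in V^r$, repeating entries if necessary. For $Y\subseteq V$, put

$$E(Y):=\{e\in N'\mid x(e)\in Y^r\}\subseteq\mathrm{cl}(P_0\cup Y).$$

Let $\mathcal X$ be a family of subsets of $V$. An *$\mathcal X$-forest* is a rooted forest whose nodes are labelled by members of $\mathcal X$.

- Its *cost* is the sum of $c(X)$ over the labels $X$ of all nodes.
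- Its *height* is the largest number of nodes on a root-to-leaf path.
- It *reaches* a tuple if all entries lie in the union of the labels on one root-to-leaf path.
- It *covers* $e\in N'$ if it reaches $x(e)$.

We search among forests with a version of the recursive greedy method [3, 4].

**Lemma 4.** *Let $H$ be a constant, let $\lambda>0$, and let $\nu$ be monotone and submodular with $\nu(\emptyset)=0$. In time polynomial in $|N|$ and $|\mathcal X|$, we can either find $Y\subseteq V$ with $\nu(E(Y))>\lambda c(Y)$, or certify that the set covered by any $\mathcal X$-forest of height at most $H$ has $\nu$-value at most $2^H\lambda$ times the cost of the forest.*

*Proof.* Put $\lambda_h:=2^{h-1}\lambda$. For $h\in[H]$, $W\subseteq V$, $X\in\mathcal X$, and $Z\subseteq N$, define $\mathsf{Grow}(h,W,X,Z)$ as follows.

1. Set $Y:=X$ and $C:=E(W\cup X)$.
2. While $h<H$ and $\mathsf{Grow}(h+1,W\cup X,X',Z\cup C)$ returns a pair $(Y',C')$ for some $X'\in\mathcal X$, add $Y'$ to $Y$ and $C'$ to $C$.
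3. Return $(Y,C)$ if $\nu(C\mid Z)>\lambda_hc(Y)$. Otherwise, fail.

We always have $C\subseteq E(W\cup Y)$. Each addition enlarges $C$, so the running time is polynomial.

Suppose that the call fails. The additions satisfy $c(Y)\le c(X)+\nu(C\mid Z)/(2\lambda_h)$, and hence

$$\nu(C\mid Z)\le2\lambda_hc(X)\le2^H\lambda c(X).$$

Consider a tree of height at most $H-h+1$ with root label $X$. Let $C^*$ be the set it covers when $W$ is added to every path. We claim that $\nu(C^*\mid Z)$ is at most $2^H\lambda$ times its cost. For a single node, this follows from $C^*\subseteq C$. Otherwise, all calls at depth $h+1$ fail with the final set $Z\cup C$. The claim follows by applying induction to the subtrees of the root and adding $\nu(C\mid Z)$.

It remains to call $\mathsf{Grow}(1,\emptyset,X,\emptyset)$ for every $X\in\mathcal X$. If all calls fail, we sum the claim over the trees of the forest. □

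We now fix the parameters. Let $0<\varepsilon<1/2$, and put

$$\beta:=\frac{\sqrt r}{\sqrt r+1},\qquad u:=\lceil n^{1-\beta}\rceil,\qquad\theta_j:=\frac1{\varepsilon(1+\varepsilon)^j}.$$

Both $n/u$ and $u^{\sqrt r}$ are $O(n^\beta)$. Let $J$ be the least integer with $\theta_J\le\varepsilon$. Define the constants

$$\eta:=\frac{\varepsilon^2}{J+2},\qquad m:=\Big\lceil\frac{r(1+\theta_0)}\eta\Big\rceil,\qquad H:=J+2,$$

$$a_{J+1}:=0,\qquad a_j:=ma_{j+1}+3\quad(0\le j\le J),\qquad b^*:=\sum_{j=0}^J(1+ma_j).$$

Let $\alpha:=n^{\beta+C_0\varepsilon}$, where $C_0$ is a sufficiently large constant depending only on $r$. Constants hidden in $O(\varepsilon)$ also depend only on $r$.

We may assume that $n$ exceeds any given constant depending on $r$ and $\varepsilon$, since otherwise we can enumerate the subsets of $U$. In particular, we assume

$$8(1+\theta_0)\log_n\Lambda\le\eta,\qquad\Lambda\ge2^{r+3},\qquad\Lambda\ge2^{J+1}r(J+1).\tag{3}$$

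For $F^\circ\subseteq V^I$, define families $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ as follows. The family $\mathcal F_0$ consists of $F^\circ$ and its singletons. The family $\mathcal F_{b+1}$ consists of the members of $\mathcal F_b$, their parts from Lemma 3, and all sets

$$\{x\in F\mid x_i\in\pi_i(F')\}\qquad(F,F'\in\mathcal F_b,\ i\in I).\tag{4}$$

Since $b^*$ is constant, $\mathcal F_{b^*}$ can be constructed in polynomial time.

**Algorithm 1**

**Step 1:** Set $P:=P_0:=\mathsf{Buy}(\chi_V,u)$.

**Step 2:** Set $\nu:=\mu(\,\cdot\mid\mathrm{cl}(P))$ and $D:=\nu(N)$. If $D=0$, output $\mathrm{cl}(P)$ and stop.

**Step 3:** Construct a family $\mathcal X$ as follows.

**(3-a)** In Lemma 2, take $p=r$, $\Omega_i=V$, $s_i=\lceil n/u\rceil$, and $G(y)=\{e\in N'\mid x(e)=y\}$. Repeat the sampling until $\sum_xz_I(x)\le2^{r+1}u^rD$ for every $I\subseteq[r]$.

**(3-b)** Put $\zeta_0:=D/(2^{r+2}n^r)$. For each $I\ne\emptyset$ and each $\zeta\in\{\zeta_0,2\zeta_0,4\zeta_0,\ldots\}$ with $\zeta\le D$, form the *class* $F^\circ:=\{x\in V^I\mid\zeta\le z_I(x)<2\zeta\}$ and its family $\mathcal F_{b^*}$.

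**(3-c)** For each member $F$ of these families, each of its coordinates $i$, and each $t\in[n]$, compute $\mathsf{Buy}(\chi_{\pi_i(F)},t/\Lambda^2)$. Let $\mathcal X$ consist of $R:=R_1\cup\cdots\cup R_r$ and all unions of at most $r$ of the computed sets, including $\emptyset$.

**Step 4:** Apply Lemma 4 with $\lambda:=D/(2^{H+2}\alpha M)$. If it finds a set $Y$, add $Y$ to $P$ and return to Step 2. Otherwise, abandon this value of $M$.

**End of Algorithm**

## 4 Analysis

By Lemma 2 and Markov's inequality, each trial in Step (3-a) succeeds with probability at least $1/2$. Each successful execution of Step 4 enlarges $\mathrm{cl}(P)$. Hence the expected running time is polynomial for every $M$.

From now on, suppose that $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$. Fix an optimal solution $X^*$, and put

$$K:=(X^*\cap U)\setminus P_0,\qquad A:=X^*\cap N'.$$

Then $K\subseteq V$ and $c(K)\le M$. Lemma 1 gives $c(P_0)\le Mn/u$ and $|K|\le u$. Moreover, $A\subseteq E(K)$. Since $X^*\setminus A\subseteq\mathrm{cl}(P_0)$, we have $\nu(A)=D$ in every iteration.

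Fix a class $F^\circ\subseteq V^I$. A *pair* is $\mathsf p=(F,B)$ with $F\subseteq F^\circ$ and $\emptyset\ne B\subseteq F\cap K^I$. A *subpair* of $\mathsf p$ is a pair $(F',B')$ with $F'\subseteq F$ and $B'\subseteq B$. A pair is *regular* if both of its sets are regular. It has *rank at most $b$* if $F\in\mathcal F_b$. The sets $B$ are used only in the analysis. Define

$$\ell(\mathsf p):=\log_n|B|,\qquad g(\mathsf p):=\log_n\frac{|F|}{|B|},$$

$$k_i(\mathsf p):=\log_n|\pi_i(B)|,\qquad d_i(\mathsf p):=\log_n\frac{|\pi_i(F)|}{|\pi_i(B)|}.$$

These quantities are non-negative. We use the potentials

$$\Phi_j(\mathsf p):=\theta_j\ell(\mathsf p)-g(\mathsf p)=(1+\theta_j)\log_n|B|-\log_n|F|.$$

**Lemma 5.** *For every pair $(F^\circ,B^\circ)$, there is a rooted tree of regular subpairs of rank at most $b^*$, with its root at level $0$ and all leaves at level $J$, that has the following properties.*

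1. *The root $\mathsf p_0$ satisfies $\Phi_0(\mathsf p_0)\ge\Phi_0(F^\circ,B^\circ)-\eta$.*
2. *The children of a node $\mathsf p=(F,B)$ at level $j<J$ are subpairs of $\mathsf p$. Their second sets are disjoint and contain at least half of $B$. Each child $\mathsf p'$ satisfies $\Phi_{j+1}(\mathsf p')\ge\Phi_{j+1}(\mathsf p)-\eta$.*
3. *Let $\mathsf p=(F,B)$ be at level $j$. Let $\mathsf p'$ be a child of $\mathsf p$, or the pair $(\{x\},\{x\})$ for some $x\in B$. Then, for every $i\in I$,*

$$d_i(\mathsf p)-d_i(\mathsf p')\le\theta_j\big(k_i(\mathsf p)-k_i(\mathsf p')\big)+2\eta.$$

*Proof.* Put $\delta:=\log_n\Lambda$. We use two operations on a pair $(F,B)$ of rank at most $b$.

*Regularization.* Choose the part of $F$ from Lemma 3 that contains the most tuples of $B$. Then choose the largest regular part of its intersection with $B$. This gives a regular subpair of rank at most $b+1$ whose second set has size at least $|B|/\Lambda^2$. Thus $\Phi_j$ decreases by at most $2(1+\theta_j)\delta$.

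*Stabilization at level $j$.* Maximize $\Phi_j(\mathsf p)-t\eta$ over all integers $t\ge0$ and all regular subpairs $\mathsf p$ of rank at most $b+1+ta_j$. Regularization supplies a candidate with $t=0$. Since $-r\le\Phi_j\le r\theta_0$, the maximum is attained with $t\le m$. Record $b':=b+1+ta_j$ as the rank bound of the maximizer $\mathsf p$. We have

$$\Phi_j(\mathsf p)\ge\Phi_j(F,B)-2(1+\theta_j)\delta.\tag{5}$$

Also, every regular subpair $\tilde{\mathsf p}$ of $\mathsf p$ of rank at most $b'+a_j$ satisfies

$$\Phi_j(\tilde{\mathsf p})\le\Phi_j(\mathsf p)+\eta.\tag{6}$$

Obtain the root by stabilizing $(F^\circ,B^\circ)$ at level $0$. Given a node $(F,B)$ at level $j<J$, start with $\bar B:=B$. While $|\bar B|\ge|B|/2$, stabilize $(F,\bar B)$ at level $j+1$, make the result a child, and remove its second set from $\bar B$. All recorded rank bounds are at most $b^*$. Properties 1 and 2 follow from (3), (5), and $\log_n2\le\delta$.

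For Property 3, write $\mathsf p'=(F',B')$ and define

$$F'':=\{x\in F\mid x_i\in\pi_i(F')\},\qquad B'':=\{x\in B\mid x_i\in\pi_i(B')\}.$$

This is a subpair of $\mathsf p$. Since $F$ and $B$ are regular,

$$\frac{|F''|}{|F|}\le\Lambda\frac{|\pi_i(F')|}{|\pi_i(F)|},\qquad\frac{|B''|}{|B|}\ge\frac1\Lambda\cdot\frac{|\pi_i(B')|}{|\pi_i(B)|}.$$

Therefore the regularization $\tilde{\mathsf p}$ of $(F'',B'')$ satisfies

$$\Phi_j(\tilde{\mathsf p})\ge\Phi_j(\mathsf p)-\theta_j\big(k_i(\mathsf p)-k_i(\mathsf p')\big)+d_i(\mathsf p)-d_i(\mathsf p')-(4+3\theta_j)\delta.$$

Let $b$ be the recorded rank bound of $\mathsf p$. Then $\mathsf p'$ has rank at most $b+1+ma_{j+1}$. By (4), $\tilde{\mathsf p}$ has rank at most $b+3+ma_{j+1}=b+a_j$. Hence (6) applies, and (3) gives Property 3. □

The next lemma is where the exponent $\beta$ arises.

**Lemma 6.** *Let $(F^\circ,B^\circ)$ be a pair with $|F^\circ|\le u^rn^\eta|B^\circ|$. Then some $\mathcal X$-tree of height $J+1$ and cost at most $n^{\beta+O(\varepsilon)}M$ reaches at least $n^{-O(\varepsilon)}|B^\circ|$ tuples of $B^\circ$.*

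*Proof.* Put $\xi:=\log_nu$. Take the tree of Lemma 5, with root $\mathsf p_0=(F_0,B_0)$. Property 1 says that

$$\theta_0\log_n\frac{|B^\circ|}{|B_0|}+g(\mathsf p_0)\le r\xi+2\eta.$$

Both terms are non-negative. Thus $|B_0|\ge n^{-O(\varepsilon)}|B^\circ|$ and $g(\mathsf p_0)\le r\xi+2\eta$.

Fix a root-to-leaf path $\mathsf p_0,\ldots,\mathsf p_J$ and a coordinate $i$. Define

$$\kappa_j:=\ell(\mathsf p_0)-\ell(\mathsf p_j),\qquad\varphi_j:=d_i(\mathsf p_j),\qquad\varphi_{J+1}:=0,\qquad\psi:=\min_{0\le j\le J}(\kappa_j+\varphi_j).$$

The sequence $\kappa_j$ is non-decreasing, and $0\le\psi\le\varphi_0\le1$. We first bound $\psi$.

Summing the inequalities in Property 2 gives

$$\sum_{j=0}^{J-1}\theta_{j+1}(\kappa_{j+1}-\kappa_j)\le g(\mathsf p_0)+J\eta\le r\xi+\varepsilon^2.\tag{7}$$

Next, divide the inequalities in Property 3 by $\theta_j$ and sum them, using a singleton pair after the leaf. Since $k_i(\mathsf p_0)\le\log_n|K|\le\xi$ and $\theta_J>\varepsilon/2$,

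$$\sum_{j=0}^J\frac{\varphi_j-\varphi_{j+1}}{\theta_j}\le\xi+4\varepsilon.\tag{8}$$

Put $\bar\kappa_j:=\min\{\kappa_j,\psi\}$ for $j\le J$, and $\bar\kappa_{J+1}:=\psi$. The numbers $\Delta_j:=\bar\kappa_{j+1}-\bar\kappa_j$ are non-negative and sum to $\psi$.

We have $\varphi_j\ge\psi-\bar\kappa_j$, with equality for $j=J+1$. Because $\theta_j$ decreases, each of $\varphi_0,\ldots,\varphi_J$ has a positive coefficient on the left side of (8). Therefore

$$\sum_{j=0}^J\frac{\Delta_j}{\theta_j}\le\xi+4\varepsilon.$$

For $j<J$, we have $\Delta_j\le\kappa_{j+1}-\kappa_j$ and $\theta_j=(1+\varepsilon)\theta_{j+1}$. Also $\theta_J\Delta_J\le\varepsilon$. Hence (7) gives

$$\sum_{j=0}^J\theta_j\Delta_j\le r\xi+O(\varepsilon).$$

By the Cauchy–Schwarz inequality, $\psi^2\le(\xi+4\varepsilon)(r\xi+O(\varepsilon))$. So there is a number $\sigma=\sqrt r\,\xi+O(\varepsilon)$, independent of the path and the coordinate, such that $\psi\le\sigma$. Note that $n^\sigma\le n^{\beta+O(\varepsilon)}$.

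We now label the tree. Call $i$ *cheap* at a node $\mathsf p=(F,B)$ if $\ell(\mathsf p_0)-\ell(\mathsf p)+d_i(\mathsf p)\le\sigma$. We have just proved that, on every root-to-leaf path, every coordinate is cheap somewhere. Label $\mathsf p$ by the union, over its cheap coordinates $i$, of

$$X_{\mathsf p,i}:=\mathsf{Buy}\big(\chi_{\pi_i(F)},\,|\pi_i(B)|/\Lambda^2\big).$$

This label belongs to $\mathcal X$. By Lemma 1,

$$c(X_{\mathsf p,i})\le M\Lambda^2n^{d_i(\mathsf p)}\le M\Lambda^2n^\sigma\frac{|B|}{|B_0|}.$$

The sets $B$ on one level are disjoint subsets of $B_0$. The total cost is therefore at most $r(J+1)\Lambda^2n^\sigma M$.

Lemma 1 also shows that $X_{\mathsf p,i}$ misses at most $|\pi_i(B)|/\Lambda^2$ elements of $\pi_i(B)$. By regularity, at most $|B|/\Lambda$ tuples of $B$ have a missed $i$th entry. Over all nodes and cheap coordinates, this affects at most $r(J+1)|B_0|/\Lambda\le2^{-J-1}|B_0|$ tuples. The second sets of the leaves contain at least $2^{-J}|B_0|$ tuples, and every unaffected one is reached. □

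**Lemma 7.** *In every iteration, some $\mathcal X$-forest of height at most $H$ and cost at most $\alpha M$ covers a set of $\nu$-value at least $D/2$.*

*Proof.* For each $I$, there are at most $\Lambda$ classes. A class $F^\circ$ with parameter $\zeta$ has size at most $2^{r+1}u^rD/\zeta$. Let $B^\circ$ be the set of tuples in $F^\circ\cap K^I$ that are not yet reached. As long as $|B^\circ|\ge D/(\zeta\Lambda^2)$, condition (3) gives

$$|F^\circ|/|B^\circ|\le2^{r+1}\Lambda^2u^r\le n^\eta u^r,$$

so we can take a tree from Lemma 6. Each tree reaches an $n^{-O(\varepsilon)}$ fraction of $B^\circ$. Thus the process stops after $n^{O(\varepsilon)}$ trees.

Do this for every class, and attach all the trees to a new root labelled $R$. Since $c(R)\le r\lceil n/u\rceil M$, the total cost is at most $n^{\beta+O(\varepsilon)}M\le\alpha M$. The height is at most $H$.

For each $I\ne\emptyset$, the unreached tuples in $K^I$ have total $z_I$-weight at most

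$$n^r\zeta_0+\Lambda\cdot\frac{2D}{\Lambda^2}\le\frac D{2^{r+1}}.$$

Let $C$ be the covered set. It contains $G_\emptyset$, and it contains $G_I(x)$ for every reached tuple $x$, because $R$ lies on every path.

Add to $C$ the sets $G_I(x)$ of the unreached tuples $x\in K^I$, in non-decreasing order of $|I|$. When $G_I(x)$ is added, all sets $G_{I'}(x_{I'})$ with $I'\subsetneq I$ are already present. By (2) and submodularity, the value increases by at most $z_I(x)$. The final set contains $E(K)\supseteq A$. Hence $D=\nu(A)\le\nu(C)+D/2$. □

**Theorem 8.** *Fix $r\ge1$ and $\varepsilon>0$. For instances of (1) with integer-valued $\mu$, $n$ costly elements, and at most $r$ prerequisites per element, a randomized algorithm finds in expected polynomial time a feasible solution of cost*

$$O\big(n^{\sqrt r/(\sqrt r+1)+\varepsilon}\,(1+\ln\mu(N))\big)\cdot\mathrm{OPT}.$$

*Proof.* If Step 4 failed, Lemma 4 would bound the value of the forest in Lemma 7 by $2^H\lambda\alpha M=D/4$. So Step 4 always succeeds.

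If an iteration reduces $D$ to $D'$, the added set satisfies $c(Y)\le2^{H+2}\alpha M(D-D')/D$. Since the values of $D$ are integers, the fractions $(D-D')/D$ sum to at most $1+\ln\mu(N)$. Adding $c(P_0)\le Mn/u$ and rescaling $\varepsilon$ proves the theorem. □

## 5 Special Cases

### 5.1 Two prerequisites

For $r=2$, the exponent in Theorem 8 is $2-\sqrt2$. We improve it by sampling the cheap sets produced by Lemma 1, as well as single elements.

**Theorem 9.** *For instances of (1) with integer-valued $\mu$, $n\ge2$ costly elements, and at most two prerequisites per element, a randomized algorithm finds in expected polynomial time a feasible solution of cost $O(n^{4/7}\log n\,(1+\ln\mu(N)))\cdot\mathrm{OPT}$.*

*Proof.* Put $w:=\lceil n^{1/7}\rceil$. In Step 1, use $P_0:=\mathsf{Buy}(\chi_V,w^3)$, so that $c(P_0)\le w^4M$ and $|K|\le w^3$. We replace Step 3 so that Lemma 7 holds with $H=2$ and $\alpha=O(qw^4)$. The proof of Theorem 8 then applies unchanged.

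Let $E(X,Y)$ be the set of $e\in N'$ with $x(e)\in(X\times Y)\cup(Y\times X)$.

*Construction.* We build sets $S^j_t$ for $t\in V$ and $j=1,2,3$, starting from $S^1_t:=\{t\}$. Put

$$(h_1,h_2,h_3):=(w^3,w^2,w),\qquad(s_1,s_2):=(w^4,w^2).$$

For $j=1,2$, start with $W:=V$ and repeat the following stage until $W$ is empty.

1. Apply Lemma 2 with $s_j$ draws $R_1$ from $W$, with $w^4$ draws $R_2$ from $V$, and with $G(t,v):=E(S^j_t,\{v\})$. Write $z:=z_{\{1,2\}}$. Repeat the sampling until the average of $z$ is at most $2D/(s_jw^4)$. Each trial succeeds with probability at least $1/2$.
2. Record the sets $L:=\bigcup_{t\in R_1}S^j_t$ and $R_2$.
3. At least half of the indices $t\in W$ satisfy $\sum_vz(t,v)\le4Dw^3/s_j$. For each of them, define $S^{j+1}_t:=\mathsf{Buy}(z(t,\cdot),D/(4h_j))$ and remove $t$ from $W$.

There are at most $q$ stages for each $j$. Lemma 1 gives

$$c(S^1_t)\le M,\qquad c(S^2_t)\le16w^2M,\qquad c(S^3_t)\le16w^3M.$$

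Consequently, each recorded set costs at most $16w^4M$, and $h_jc(S^j_t)\le16w^4M$. Let $\mathcal X$ consist of all sets $S^j_t$ and all recorded sets.

*The forest.* We define $T_j\subseteq V$ and $A_j\subseteq A$ such that

$$|T_j|\le h_j,\qquad A_j\subseteq\bigcup_{t\in T_j}E(S^j_t,K).\tag{9}$$

Start with $T_1:=K$ and $A_1:=A$. For $j=1,2$, let $Q$ be the set of $v\in K$ that belong to $S^{j+1}_t$ for at least $qw$ indices $t\in T_j$.

Draw $h_{j+1}=h_j/w$ independent uniform indices $t$ from $T_j$. The corresponding sets $S^{j+1}_t$ all miss a given $v\in Q$ with probability at most $e^{-q}<1/n$. So there is a set $T_{j+1}$ of at most $h_{j+1}$ indices with $Q\subseteq\bigcup_{t\in T_{j+1}}S^{j+1}_t$. Let $A_{j+1}$ consist of those $e\in A_j$ for which $x(e)$ has an entry in $Q$. The other entry is in $K$, so (9) holds for $j+1$.

For this $j$, put the following trees into the forest.

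- For each stage, take a root $L$ with children $R_2$ and $\{v\}$ for $v\in K$.
- For each stage, take a root $R_2$ with children $S^j_t$ for $t\in T_j$.
- For each $t\in T_j$, take a root $S^j_t$ with children $\{v\}$ for $v\in(K\cap S^{j+1}_t)\setminus Q$.

Trees of the third kind have at most $qw|K|\le qw^4$ children altogether. Finally, for each $t\in T_3$, take a root $S^3_t$ with children $\{v\}$ for $v\in K$. These last trees cover $A_3$. The whole forest costs $O(qw^4M)$.

Let $C$ be the covered set, and let $j\in\{1,2\}$. Because of the trees of the third kind, every uncovered element of $A_j\setminus A_{j+1}$ lies in $E(S^j_t,\{v\})$ for some $t\in T_j$ and $v\in K\setminus S^{j+1}_t$.

Consider the stage in which $S^{j+1}_t$ was defined. The first two kinds of trees cover $E(L,R_2)$, $E(L,\{v\})$, and $E(S^j_t,R_2)$. These are exactly the sets on which $z(t,v)$ is conditioned in (2). Hence $\nu(E(S^j_t,\{v\})\mid C)\le z(t,v)$.

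By Lemma 1, the sum of $z(t,v)$ over $v\in K\setminus S^{j+1}_t$ is at most $D/(4h_j)$. Summing over $t\in T_j$ and $j=1,2$ gives $\nu(A\mid C)\le D/2$. Thus $\nu(C)\ge D/2$. □

### 5.2 A square number of prerequisites

Let $j\ge2$ be an integer, $r:=j^2$, $k:=\lceil n^{1/(j+1)}\rceil$, and $\delta>0$. Generate an $r$-uniform hypergraph on an $n$-element set $U$ as follows.

1. Include each $r$-subset of $U$ independently with probability $n^{j-r}$. Call these the *background edges*.
2. Choose a uniformly random $k$-subset $K$ of $U$. Include each $r$-subset of $K$ independently with probability $k^{j-\delta-r}$.

The background has about $n^j$ edges, and the planted part has about $k^{j-\delta}$. The planted part is thus just below the log-density threshold of [2, 7]. A set of size $n/k$ chosen without seeing the hypergraph contains one vertex of $K$ on average. We assume that efficient algorithms cannot do polynomially better.

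**Hypothesis 10.** *For every sufficiently small fixed $\delta>0$, the following holds. If a randomized polynomial-time algorithm receives this hypergraph and outputs a list of vertex sets, each of size at most $n/k$, then with probability $1-o(1)$ every listed set contains at most $n^\delta$ vertices of $K$.*

**Theorem 11.** *Let $j\ge2$, and assume Hypothesis 10 for this $j$. For $r=j^2$ and any fixed $\varepsilon>0$, no randomized polynomial-time algorithm approximates (1) within $O(n^{j/(j+1)-\varepsilon})$ with probability at least $1/2$. This holds even when $\mu(N)\le n$.*

*Proof.* Choose $\delta<\varepsilon/4$ sufficiently small in terms of $j$. Let $\mathcal E$ be the edge set of the hypergraph. Put $N:=U\cup\mathcal E$, with each vertex preceding the edges that contain it. Define

$$a:=\lfloor n/k\rfloor,\qquad b:=n^\delta,\qquad\ell:=\lceil k^{j-2\delta}\rceil,\qquad\mu(X):=\min\{|X\cap\mathcal E|,\ell\}.$$

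For large $n$, we have $2b^r\le\ell\le n$. Writing $S=X\cap U$, we use the cost functions of Svitkina and Fleischer [16]:

$$\rho_0(X):=\min\{|S|,a\},\qquad\rho_K(X):=\min\big\{|S\setminus K|+\min\{|S\cap K|,b\},\,a\big\}.$$

Both are monotone and submodular. With probability $1-o(1)$, the set $K$ spans at least $\ell$ edges, and then the optimum under $\rho_K$ is at most $b$.

Run the supposed algorithm with $\rho_0$, which requires no knowledge of $K$. We may assume that it queries its output. For each cost query, list $S$ if $|S|\le a$, and otherwise list any $a$-subset of $S$. If $\rho_0$ and $\rho_K$ differ on the query, then $b+|S\setminus K|<\min\{|S|,a\}$, so the listed set has more than $b$ vertices in $K$.

By Hypothesis 10, with probability $1-o(1)$ no listed set has this property. In that event, the runs with $\rho_0$ and $\rho_K$ are identical, and the two costs of the output agree.

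A set of $s\le a$ vertices spans at most $s^rn^{j-r}\le s$ background edges in expectation, because

$$a^{r-1}\le n^{(j^2-1)j/(j+1)}=n^{r-j}.$$

By the Chernoff bound, it spans more than $8s\ln n$ background edges with probability at most $n^{-8s}$. A union bound shows that, with probability $1-o(1)$, this happens for no such set.

Suppose that all these events hold and that the output is feasible. Let $S$ be its vertex set. Either $|S|>a$, or $S$ is listed and spans at most $b^r\le\ell/2$ planted edges. In the latter case, $|S|\ge\ell/(16\ln n)$. The approximation ratio under $\rho_K$ is therefore at least

$$\frac1b\min\Big\{a,\frac\ell{16\ln n}\Big\}\ge n^{j/(j+1)-3\delta}$$

for large $n$. So the algorithm meets its guarantee with probability $o(1)$, a contradiction. □
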